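\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\OT}{\mathrm{OT}_\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differentially Private Wasserstein Gradients in Every Dimension:\\ Sharp Sensitivity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rodr\'iguez-V\'itores, Lalanne and Loubes proved that replacing one of $n$ records changes the gradient of a one-dimensional, or sliced, squared Wasserstein loss by $O(1/n)$. This makes private training with these losses possible. We treat transport in $\R^d$ without slicing. For activations bounded by $M$ and any entropic regularization $\lambda>0$, we show that the sensitivity of the gradient is at most of order $\min\{1,\rho/\sqrt n,\rho^{d-1}/n\}$, where $\rho=1+2M/\sqrt\lambda$. Nothing else is assumed about the positions of the data. Earlier stability estimates reach the rate $1/n$ only with a constant exponential in $M^2/\lambda$. We prove a matching lower bound for all $n$ and $\lambda$, up to a constant depending on $d$ and, when $d=3$, a logarithm. For the unregularized loss on the line, we lower the original constant to its exact value, and we show that the sensitivity for $W_p^p$ has order $n^{-\min\{1,p-1\}}$. For the sliced loss we gain a further factor of order $\log(n+m)/d$, where $m$ is the size of the second sample.
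\end{abstract}

\section{Introduction}

Differential privacy \cite{dwork} limits what a trained model can reveal about any one record. It is usually enforced by adding noise to each gradient \cite{abadi}, in proportion to the \emph{sensitivity} of that gradient: the largest change that one record can cause. When the loss is an average over $n$ records, the sensitivity is of order $1/n$, and privacy becomes cheap as the sample grows.

Optimal transport losses are not such averages, since one record can change the way all the others are matched. Let $\Pi(P,Q)$ be the set of couplings of two probability measures on $\R^d$, and let $W_p^p(P,Q)=\min_{\pi\in\Pi(P,Q)}\int\|u-v\|^p\,d\pi$. Two substitutes for $W_2^2$ are common in learning. The sliced loss $SW_2^2$ \cite{rabin} averages $W_2^2$ over the projections on a uniformly random direction. The entropic loss \cite{cuturi} keeps the $d$-dimensional transport problem and regularizes it:
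\[
\OT(P,Q)=\min_{\pi\in\Pi(P,Q)}\int\|u-v\|^2\,d\pi(u,v)+\lambda\,\mathrm{KL}(\pi\,|\,P\otimes Q),\qquad\lambda>0 .
\]

Take samples $\X\in\mathcal X^n$ and $\Z\in\mathcal Z^m$, with empirical measures $P_\X$ and $P_\Z$. Take trainable maps $g_\theta:\mathcal X\to\R^d$ and $h_\theta:\mathcal Z\to\R^d$, bounded by $M$, whose Jacobians in $\theta$ are bounded by $L_1$ and $L_2$. The main theorem of Rodr\'iguez-V\'itores, Lalanne and Loubes \cite[Theorem 4.1]{source} states that, for $d=1$, the sensitivity of $\nabla_\theta W_2^2(g_\theta\#P_\X,h_\theta\#P_\Z)$ to one record of $\X$ is at most
\begin{equation}\label{eq:old}
4M(3L_1+L_2)/n .
\end{equation}
The same bound follows for $SW_2^2$ by averaging. The proof relies on sorting, and so it does not apply to transport in $\R^d$. Entropic regularization and the losses $W_p^p$ are both raised in \cite{source} as directions for further work. We address both, our main object being
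\[
\nabla_\theta\OT(g_\theta\#P_\X,h_\theta\#P_\Z),\qquad d\ge1,\quad\lambda>0 .
\]

\subsection{Contributions}

Throughout, $\rho=1+2M/\sqrt\lambda$.

\textbf{1) A sensitivity bound in every dimension.} The entropic gradient has sensitivity at most $68M(L_1+L_2)\min\{1,\rho/\sqrt n,\rho^{d-1}/n\}$ (Theorem~\ref{thm:main}). The third term is the main result. It gives the rate $1/n$ with a constant that is polynomial in $1/\lambda$, and independent of $\lambda$ when $d=1$. The proof represents the effect of one record as an electrical flow and shows that this flow cannot pass many times through any ball of radius $\sqrt\lambda$.

\textbf{2) A matching lower bound.} For every $n$ and $\lambda$, the bound is attained up to a constant depending on $d$, with a possible loss of $\log(en)$ when $d=3$ (Theorem~\ref{thm:lower}). In particular, the exponent $d-1$ is optimal in every dimension. Without regularization, the sensitivity does not decay at all once $d\ge2$.

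\textbf{3) Better bounds in the original setting.} We replace \eqref{eq:old} by $4M(L_1+\max\{L_1,L_2\})/n$, which is exact. The rate $1/n$ extends to $W_p^p$ for $p\ge2$, but for $1<p<2$ the correct rate is $n^{1-p}$ (Theorem~\ref{thm:line}). For $SW_2^2$, the bound improves as the dimension grows (Corollary~\ref{cor:sliced}).

\subsection{Related Work}

The closest work is \cite{source}, whose setting and assumptions we adopt. Our comparisons refer to its arXiv version. Rakotomamonjy and Ralaivola \cite{rako} privatize the projected data rather than the gradient. Cao et al.\ \cite{cao} train private generators with a Sinkhorn loss. They control the sensitivity by clipping the gradient with respect to the generated points, so their bound is set by the clipping threshold and uses no stability of the plan. Private estimation of transport maps under smoothness assumptions is studied in \cite{maps}.

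The stability of entropic transport with respect to its marginals is well studied, but the estimates we know of lose either in $\lambda$ or in $n$. Deligiannidis, De Bortoli and Doucet \cite{ddd} prove Lipschitz stability in $W_1$. This gives the rate $1/n$ with a constant exponential in $M^2/\lambda$; the constants in \cite{ccl} are also exponential. Eckstein and Nutz \cite{en} avoid exponential constants at the price of H\"older exponents. Divol, Niles-Weed and Pooladian \cite{dnp} show that entropic maps are Lipschitz in $W_2$ with an optimal constant of order $\rho^2$. One record can move an empirical measure by $2M/\sqrt n$ in $W_2$, so this gives the rate $\rho^2/\sqrt n$. Our term $\rho/\sqrt n$ comes from the symmetrized entropy computation used in \cite{en,dnp}, and we claim no novelty for that argument. Polynomial dependence on $1/\lambda$ is also known in statistical results such as \cite{stromme,belomestny}. These concern i.i.d.\ samples, whereas privacy requires a bound for every dataset.

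Several of our tools come from elsewhere. The Hessian of the dual Sinkhorn problem is known to be a graph Laplacian \cite{qu}, and flows on the graph weighted by the plan appear in \cite{mordant}. The $\ell_1$ norm of electrical flows is studied in oblivious routing \cite{kelner,schild}. The coordinate $u+v$ is Minty's \cite{minty}, and it was applied to entropic transport in \cite{cpt}. Our lower bound uses a space-filling curve with gaps at all scales, in the spirit of Osgood \cite{osgood} and Whitney \cite{whitney}. The main new ingredient is Lemma~\ref{lem:local}.

\section{Differential Privacy}

We use the neighboring relations of \cite{source}. Write $\X\sim_1\tilde\X$ if the two samples agree, up to order, except for the replacement of one record. Write $(\X,\Z)\sim_2(\tilde\X,\tilde\Z)$ if one record is replaced in one of the two samples. The sizes $n$ and $m$ are public. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_1$ is the sum of the absolute values of the entries.

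\begin{definition}
A randomized mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Prob(\mathcal M(\mathbf D)\in S)\le e^\varepsilon\,\Prob(\mathcal M(\tilde{\mathbf D})\in S)+\delta$ for all neighbors $\mathbf D\sim\tilde{\mathbf D}$ and all measurable $S$. The sensitivity of a vector-valued function $\Phi$ is $\Delta_2\Phi=\sup_{\mathbf D\sim\tilde{\mathbf D}}\|\Phi(\mathbf D)-\Phi(\tilde{\mathbf D})\|$.
\end{definition}

\begin{lemma}[Gaussian mechanism {\cite[Theorem A.1]{roth}}]\label{lem:gauss}
Let $\varepsilon,\delta\in(0,1)$ and $\sigma>\sqrt{2\log(1.25/\delta)}\,\Delta_2\Phi/\varepsilon$. Then $\Phi(\mathbf D)+\mathcal N(0,\sigma^2I)$ is $(\varepsilon,\delta)$-DP.
\end{lemma}

\section{Entropic and One-Dimensional Wasserstein Gradients}\label{sec:grad}

Let $\theta$ range over an open set $\Theta$ on which $g_\theta(x)$ and $h_\theta(z)$ are differentiable. We write
\[
U_i=g_\theta(x_i),\qquad V_j=h_\theta(z_j),\qquad A_i=\mathcal J_\theta g_\theta(x_i),\qquad B_j=\mathcal J_\theta h_\theta(z_j).
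\]
We will replace a record by moving its weight continuously to the new record. We therefore allow arbitrary probability vectors $a$ and $b$, with $b$ positive. Let $\pi(a,b)$ be the matrix of the entropic plan between $\sum_ia_i\delta_{U_i}$ and $\sum_jb_j\delta_{V_j}$. The following facts are standard.

\begin{proposition}\label{prop:plan}
For positive $a$, the plan $\pi=\pi(a,b)$ is the only matrix with row sums $a$ and column sums $b$ of the form
\begin{equation}\label{eq:gibbs}
\pi_{ij}=\exp\bigl(\alpha_i+\beta_j+2\ip{U_i}{V_j}/\lambda\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:cross}
\pi_{ij}\,\pi_{i'j'}=\exp\bigl(2\ip{U_i-U_{i'}}{V_j-V_{j'}}/\lambda\bigr)\,\pi_{ij'}\,\pi_{i'j}.
\end{equation}
One can choose $\alpha,\beta$ to depend smoothly on positive $a$, and $a\mapsto\pi(a,b)$ is continuous on the closed simplex. The gradient of the entropic loss in $\theta$ is
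\begin{equation}\label{eq:G}
G(a)=\sum_{i,j}\pi_{ij}(a,b)\,F_{ij},\qquad F_{ij}=2(A_i-B_j)^T(U_i-V_j).
\end{equation}
\end{proposition}

For $d=1$ and no regularization, the optimal plan is the monotone one. Cut $[0,1]$ into consecutive intervals of lengths $a_i$, in increasing order of the $U_i$, and do the same for $b$ and the $V_j$. Then $\pi_{ij}$ is the length of the intersection of the intervals of $i$ and $j$. For $p>1$, and as in \cite{source} when $p=2$, we call
\begin{equation}\label{eq:Gp}
\nabla_\theta W_p^p=\sum_{i,j}\pi_{ij}\,(A_i-B_j)^Tc'(U_i-V_j),\qquad c(t)=|t|^p,
\end{equation}
the gradient even in the presence of ties. We break ties using fixed total orders on $\mathcal X$ and $\mathcal Z$, so that the records shared by two neighboring datasets keep their relative ranks. The sliced gradient is the average of \eqref{eq:Gp} over the projections.

\section{Sensitivity of Wasserstein Gradients in Every Dimension}\label{sec:main}

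We work under the assumptions of \cite{source}. There are $M>0$ and $L_1,L_2\ge0$ such that, for all $\theta$, $x$ and $z$,
\begin{enumerate}
\item[(i)] $\|g_\theta(x)\|\le M$ and $\|h_\theta(z)\|\le M$;
\item[(ii)] $\|\mathcal J_\theta g_\theta(x)\|\le L_1$ and $\|\mathcal J_\theta h_\theta(z)\|\le L_2$.
\end{enumerate}
For a given loss, $\Phi_\theta$ denotes its gradient as a function of $\X$, under $\sim_1$. The same gradient as a function of $(\X,\Z)$, under $\sim_2$, is denoted by $\Psi_\theta$.

\begin{theorem}\label{thm:main}
Let $d,n,m\ge1$ and $\lambda>0$. Assume (i) and (ii), and set
\[
\rho=1+\frac{2M}{\sqrt\lambda},\qquad S(n)=\min\Bigl\{1,\ \frac{\rho}{\sqrt n},\ \frac{\rho^{d-1}}{n}\Bigr\}.
\]
For the loss $\OT(g_\theta\#P_\X,h_\theta\#P_\Z)$,
\begin{enumerate}
\item[(a)] $\Delta_2\Phi_\theta\le68\,M(L_1+L_2)\,S(n)$;
\item[(b)] $\Delta_2\Psi_\theta\le68\,M(L_1+L_2)\,S(\min\{n,m\})$.
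\end{enumerate}
\end{theorem}

The term $\rho^{d-1}/n$ follows from a Lipschitz estimate in the weights. Its constants depend neither on the number of atoms nor on their smallest mass.

\begin{proposition}\label{prop:weights}
Under (i) and (ii), all probability vectors $a,\tilde a$ satisfy
\begin{align*}
\|G(a)-G(\tilde a)\|&\le34\,M(L_1+L_2)\,\rho^{d-1}\,\|a-\tilde a\|_1,\\
\|\pi(a,b)-\pi(\tilde a,b)\|_1&\le\tfrac{15}2\,\rho^{d}\,\|a-\tilde a\|_1 .
\end{align*}
\end{proposition}

The next result shows that $S(n)$ is the right order.

\begin{theorem}\label{thm:lower}
For each $d\ge1$ there is $\kappa_d>0$ with the following property. For all $n\ge1$, $\lambda,M>0$ and $L_1,L_2\ge0$, there are maps satisfying (i) and (ii), with a scalar parameter $\theta$, and a sample $\Z$ of size $m=n$, such that the entropic loss has
\[
\Delta_2\Phi_0\ge\kappa_d\,M(L_1+L_2)\min\Bigl\{1,\ \frac{\rho}{\Lambda\sqrt n},\ \frac{\rho^{d-1}}n\Bigr\},
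\qquad
\Lambda=\begin{cases}\log(en)&\text{if }d=3,\\1&\text{otherwise.}\end{cases}
\]
\end{theorem}

On the line and without regularization, the flow in the proof of Theorem~\ref{thm:main} is replaced by a single monotone walk. This makes an exact computation possible.

\begin{theorem}\label{thm:line}
Let $d=1$ and assume (i) and (ii).
\begin{enumerate}
\item[(a)] For the loss $W_2^2$, with $L=\max\{L_1,L_2\}$,
\[
\Delta_2\Phi_\theta\le4M\,\frac{L_1+L}{n},\qquad
\Delta_2\Psi_\theta\le4M\max\Bigl\{\frac{L_1+L}n,\frac{L_2+L}m\Bigr\}.
\]
Neither bound can be lowered, for any values of $n,m,M,L_1,L_2$.
\item[(b)] For the loss $W_p^p$ with $p>1$,
\[
\Delta_2\Phi_\theta\le p(p+3)(2M)^{p-1}(L_1+L_2)\,n^{-\min\{1,p-1\}} .
\]
For $m=n$ this is attained up to a factor depending only on $p$.
\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{The regimes}]
The quantity $S(n)$ equals $1/n$ for $d=1$, $\min\{1,\rho/n\}$ for $d=2$, and $\min\{1,\rho^2/n\}$ for $d=3$. For $d\ge4$ there are three regimes. There is no decay up to $n=\rho^2$, the rate is $n^{-1/2}$ up to $n=\rho^{2d-4}$, and it is $1/n$ afterwards. For $d=3$, the two theorems match without a logarithm as soon as $n\ge\rho^2\log^2(en)$.
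\end{remark}

\begin{remark}[\textbf{Other mechanisms}]
The lower bounds apply to every private estimator of the gradient. Suppose that two neighbors have gradients at distance $\Delta$. Let $f$ and $\tilde f$ be the probabilities that an $(\varepsilon,\delta)$-DP estimator errs by at least $\Delta/2$ on each of them. The open balls of radius $\Delta/2$ around the two gradients are disjoint, so $1-f\le e^\varepsilon\tilde f+\delta$. Hence $\max\{f,\tilde f\}\ge(1-\delta)/(1+e^\varepsilon)$.
\end{remark}

\begin{remark}[\textbf{Clipping and privacy accounting}]
The upper bounds never use that $A_i$ is the derivative of $U_i$, or $B_j$ that of $V_j$. They hold for \eqref{eq:G} and \eqref{eq:Gp} after the activations and Jacobians are clipped record by record. They can therefore be used with Lemma~\ref{lem:gauss}, or inserted in the clipping and accounting framework of \cite{source}.
\end{remark}

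\begin{remark}[\textbf{Finitely many Sinkhorn iterations}]
Stop Sinkhorn's algorithm after a column update, once the row sums $a'$ are within $1/n$ of uniform in $\|\cdot\|_1$. The current matrix has the form \eqref{eq:gibbs}, so it equals $\pi(a',b)$; this observation is also used in \cite{en}. By Proposition~\ref{prop:weights} and the triangle inequality, the gradient computed from it has sensitivity at most $136\,M(L_1+L_2)\rho^{d-1}/n$ under $\sim_1$.
\end{remark}

\begin{remark}[\textbf{Sinkhorn divergence}]
For $\OT(P,Q)-\frac12\OT(P,P)-\frac12\OT(Q,Q)$, Theorem~\ref{thm:main}(a) holds with $3L_1+L_2$ in place of $L_1+L_2$. To see this, change the two arguments of the middle term one at a time.
\end{remark}

\section{Private Autoencoders and Fair Learning}

The two applications in \cite{source} penalize a representation $\varphi_\theta$ satisfying $\|\varphi_\theta\|\le M$ and $\|\mathcal J_\theta\varphi_\theta\|\le L$. An autoencoder compares $\varphi_\theta\#P_\X$ with a fixed public sample, so that $(L_1,L_2)=(L,0)$. A statistical parity penalty compares the representations of two groups of sizes $n_0$ and $n_1$, so that $(L_1,L_2)=(L,L)$. Substituting these values in Theorems~\ref{thm:main} and \ref{thm:line}, and averaging over directions in the sliced case, gives the following.

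\begin{corollary}
Let $n_*=\min\{n_0,n_1\}$. The gradients of the penalties obey these sensitivity bounds.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $SW_2^2$, from \cite{source} & $SW_2^2$, here & $\OT$, here\\
\hline
Autoencoder, under $\sim_1$ & $12ML/n$ & $8ML/n$ & $68ML\,S(n)$\\
Statistical parity, under $\sim_2$ & $16ML/n_*$ & $8ML/n_*$ & $136ML\,S(n_*)$\\
\hline
\end{tabular}
\end{center}
The sliced bounds also hold for Monte Carlo approximations with data-independent directions.
\end{corollary}

The sliced algorithms of \cite{source} thus keep their privacy guarantees with less noise. The last column allows the same tasks to use a transport plan in $\R^d$.

\section{Conclusion}

We have determined how the sensitivity of entropic Wasserstein gradients depends on the sample size and on the regularization, apart from a logarithm in dimension three. We do not know whether that logarithm is needed. The constant $68$ is not optimized, and $\kappa_d$ is very small. The results are theoretical, and we report no experiments. Since $\rho^{d-1}$ grows quickly, the $1/n$ regime is mainly relevant to low-dimensional representations or strong regularization. Theorem~\ref{thm:lower} shows that no worst-case analysis can reduce this exponent. Bounds that adapt to well-behaved datasets are a natural next step.

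\begin{thebibliography}{99}\small
\bibitem{abadi} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. \emph{ACM CCS}, 2016.
\bibitem{amo} R. K. Ahuja, T. L. Magnanti and J. B. Orlin. \emph{Network Flows}. Prentice Hall, 1993.
\bibitem{belomestny} D. Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152, 2026.
\bibitem{butz} A. R. Butz. Alternative algorithm for Hilbert's space-filling curve. \emph{IEEE Trans. Computers}, 1971.
\bibitem{cao} T. Cao, A. Bie, A. Vahdat, S. Fidler and K. Kreis. Don't generate me: training differentially private generative models with Sinkhorn divergence. \emph{NeurIPS}, 2021.
\bibitem{ccl} G. Carlier, L. Chizat and M. Laborde. Displacement smoothness of entropic optimal transport. \emph{ESAIM: COCV}, 2024.
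\bibitem{cpt} G. Carlier, P. Pegon and L. Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. PDE}, 2023.
\bibitem{cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
\bibitem{ddd} G. Deligiannidis, V. De Bortoli and A. Doucet. Quantitative uniform stability of the iterative proportional fitting procedure. \emph{Ann. Appl. Probab.}, 2024.
\bibitem{dnp} V. Divol, J. Niles-Weed and A.-A. Pooladian. Tight stability bounds for entropic Brenier maps. arXiv:2404.02855, 2024.
\bibitem{dwork} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{roth} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 2014.
\bibitem{en} S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. \emph{SIAM J. Math. Anal.}, 2022.
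\bibitem{kelner} J. Kelner and P. Maymounkov. Electric routing and concurrent flow cutting. \emph{Theoret. Comput. Sci.}, 2011.
\bibitem{maps} C. Lalanne, D. Rodr\'iguez-V\'itores, F. Iutzeler and J.-M. Loubes. Minimax private estimation of smooth optimal-transport maps. arXiv:2606.04683, 2026.
\bibitem{minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 1962.
\bibitem{mordant} G. Mordant and L. Xu. Convergence of the Sinkhorn Riemannian metric for finitely supported measures. arXiv:2609.14651, 2026.
\bibitem{osgood} W. F. Osgood. A Jordan curve of positive area. \emph{Trans. Amer. Math. Soc.}, 1903.
\bibitem{pc} G. Peyr\'e and M. Cuturi. Computational optimal transport. \emph{Found. Trends Mach. Learn.}, 2019.
\bibitem{qu} Z. Qu, A. Galichon, W. Gao and J. Ugander. On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260, 2023.
\bibitem{rabin} J. Rabin, G. Peyr\'e, J. Delon and M. Bernot. Wasserstein barycenter and its application to texture mixing. \emph{SSVM}, 2011.
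\bibitem{rako} A. Rakotomamonjy and L. Ralaivola. Differentially private sliced Wasserstein distance. \emph{ICML}, 2021.
\bibitem{source} D. Rodr\'iguez-V\'itores, C. Lalanne and J.-M. Loubes. Learning with differentially private (sliced) Wasserstein gradients. arXiv:2502.01701, 2025. Journal version in \emph{Trans. Mach. Learn. Res.}, 2026.
\bibitem{schild} A. Schild, S. Rao and N. Srivastava. Localization of electrical flows. \emph{SODA}, 2018.
\bibitem{stromme} A. J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.
\bibitem{whitney} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1935.
\end{thebibliography}

\appendix

\section{A dimension-dependent bound for the sliced loss}

\begin{corollary}\label{cor:sliced}
Under (i) and (ii), the loss $SW_2^2$, with the exact average over the sphere, satisfies
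\[
\Delta_2\Phi_\theta\le4M\,\frac{L_1+\max\{L_1,L_2\}}n\;\eta,
\qquad\eta=\min\Bigl\{1,\frac{4\log(2(n+m+1))}{d}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Let $\vartheta$ be uniform on the sphere and let $\|y\|\le1$. A vector $Y\sim\mathcal N(0,I/d)$ can be written as $R\vartheta$ with $R$ independent of $\vartheta$, and $\E R^{2k}\ge(\E R^2)^k=1$. Comparing even moments gives $\E e^{d\ip\vartheta y^2/4}\le\E e^{d\ip Yy^2/4}\le\sqrt2$. By Jensen's inequality, any family of at most $n+m+1$ vectors $y_l$ in the unit ball therefore satisfies $\E\max_l\ip\vartheta{y_l}^2\le\eta$.

Fix two neighbors and a unit vector $w$ in parameter space. The component along $w$ of the gradient in direction $\vartheta$ is \eqref{eq:Gp}, with points $\ip\vartheta{U_i},\ip\vartheta{V_j}$ and scalar derivatives $\ip\vartheta{A_iw},\ip\vartheta{B_jw}$. The proof of Theorem~\ref{thm:line}(a) uses bounds only at the $n+m+1$ records involved. This component thus changes by at most $4M_\vartheta(L_{1,\vartheta}+L_\vartheta)/n$. Here $M_\vartheta$ is the largest absolute value of a projected point, $L_{1,\vartheta}=\max_i|\ip\vartheta{A_iw}|$, and $L_\vartheta=\max\{L_{1,\vartheta},\max_j|\ip\vartheta{B_jw}|\}$. Their second moments are at most $\eta M^2$, $\eta L_1^2$ and $\eta\max\{L_1,L_2\}^2$. Integrate in $\vartheta$, apply the Cauchy--Schwarz inequality, and take the supremum over $w$.
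\end{proof}

\section{Counterexample for unregularized transport with $d\ge2$}

It suffices to take $d=2$. Let $\mathcal X=\mathcal Z=\{1,\dots,n+1\}$ and $t_i=iM/(2n+2)$. For $\theta$ near $0$, set
\[
g_\theta(i)=\bigl(t_i,\,(-1)^i\theta L_1\bigr),\qquad h_\theta(j)=\bigl(t_j,\,(-1)^jM/2\bigr).
\]
Take $\X=\Z=(1,\dots,n)$ and $\tilde\X=(2,\dots,n+1)$, so that $\X\sim_1\tilde\X$. At $\theta=0$ the cost is $(t_i-t_j)^2+M^2/4$. The increasing matching is then the unique optimal plan, and it remains optimal for small $\theta$. It pairs equal parities for $\X$ and opposite parities for $\tilde\X$. The derivative of $W_2^2$ at $0$ is $-ML_1$ in the first case and $ML_1$ in the second. Hence $\Delta_2\Phi_0\ge2ML_1$ for every $n$.

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:grad}}

\begin{proof}[Proof of Proposition~\ref{prop:plan}]
Up to a constant depending on $(a,b)$, the objective is the strictly convex function $\sum_{i,j}\pi_{ij}(\|U_i-V_j\|^2+\lambda\log\pi_{ij})$. Its minimizer is positive and is characterized by the Lagrange conditions \eqref{eq:gibbs}; see \cite[Chapter 4]{pc}. Repeated points cause no difficulty, since \eqref{eq:gibbs} splits mass proportionally among copies. Formula \eqref{eq:G} is the envelope theorem for a unique minimizer.

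The Jacobian of the map from $(\alpha,\beta)$ to the marginals of \eqref{eq:gibbs} is the symmetric matrix of the quadratic form $\sum_{i,j}\pi_{ij}(\dot\alpha_i+\dot\beta_j)^2$. Its kernel is spanned by $(\mathbf 1,-\mathbf 1)$. After fixing one coordinate of $\beta$, the inverse function theorem gives smoothness.

Finally, let positive vectors $a^l$ converge to $a$. Any limit point $\pi$ of $\pi(a^l,b)$ has marginals $(a,b)$ and satisfies \eqref{eq:cross}. Given $i$ with $a_i>0$ and any $j$, choose $j'$ and $i'$ with $\pi_{ij'}>0$ and $\pi_{i'j}>0$. Then \eqref{eq:cross} gives $\pi_{ij}>0$. Applying \eqref{eq:cross} with one fixed pair $(i',j')$ now shows that $\pi$ has the form \eqref{eq:gibbs} on its nonzero rows. So $\pi=\pi(a,b)$, and continuity follows.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:weights} and Theorem~\ref{thm:main}}

We use the following case of the flow decomposition theorem \cite[Section 3.5]{amo}. That theorem writes a flow as a nonnegative combination of paths and cycles, and the function $\phi$ below excludes cycles.

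\begin{lemma}\label{lem:flow}
Consider a nonnegative flow on a finite directed graph, with net outflow $1$ at $s$, $-1$ at $s'$ and $0$ elsewhere. Suppose that a function $\phi$ on the vertices strictly decreases along every edge with positive flow. Then there is a random directed path $\Gamma$ from $s$ to $s'$ which contains each edge with probability equal to the flow on that edge. In particular, the total flow into any vertex is at most $1$.
\end{lemma}

\paragraph{The flow created by one record.}
Fix a positive $a$ and two distinct rows $s,s'$. Let $I$ be the derivative of $\pi=\pi(a,b)$ when $a$ moves in the direction $e_s-e_{s'}$. Regard the rows and columns as the two sides of a complete bipartite graph. Define a \emph{potential} by $\phi(i)=\dot\alpha_i$ on rows and $\phi(j)=-\dot\beta_j$ on columns. By \eqref{eq:gibbs},
\begin{equation}\label{eq:ohm}
I_{ij}=\pi_{ij}\bigl(\phi(i)-\phi(j)\bigr),\qquad\sum_jI_{ij}=\mathbf 1_{i=s}-\mathbf 1_{i=s'},\qquad\sum_iI_{ij}=0 .
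\end{equation}
Orient each edge towards its lower potential and give it the flow $|I_{ij}|$. Lemma~\ref{lem:flow} provides a random path
\[
\Gamma=(s=i_0,\ j_1,\ i_1,\ \dots,\ j_K,\ i_K=s')
\]
along which $\phi$ strictly decreases, and which uses the edge $ij$ with probability $|I_{ij}|$.

A \emph{row turn} of $\Gamma$ is a triple $(j_k,i_k,j_{k+1})$, and its \emph{segment} is $U_{i_k}+[V_{j_k},V_{j_{k+1}}]\subset\R^d$. A \emph{column turn} is a triple $(i_{k-1},j_k,i_k)$, and its segment is $[U_{i_{k-1}},U_{i_k}]+V_{j_k}$. Each edge of $\Gamma$ belongs to at most one turn of each type.

\begin{lemma}\label{lem:local}
Fix a closed ball of radius $\sqrt\lambda$ in $\R^d$. The expected number of row turns whose segment meets the ball is at most $15/2$. The same holds for column turns.
\end{lemma}

\begin{proof}
We treat row turns; the other case is identical with rows and columns exchanged. Call a row turn \emph{marked} if its segment meets the ball. Let $N$ be the expected number of marked turns. We may assume $N>4$.

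\emph{Step 1: splitting at a level.} Let $t_0$ be a median of the measure $\E\sum_{\text{marked turns}}\delta_{\phi(\text{middle vertex})}$, whose mass is $N$. Choose $t<t_0$ so that no vertex has its potential in $[t,t_0)$. Call a marked turn \emph{upper} if its three potentials exceed $t$, and \emph{lower} if all three are below $t$. Let $N_+$ and $N_-$ be the expected numbers of such turns.

A marked turn with middle potential at least $t_0$ is upper unless one of its edges crosses the level $t$. At most one row turn of a path does so. Among the marked turns of a path with middle potential at most $t_0$, all except possibly the first have their three potentials below $t_0$, and so are lower. Therefore
\begin{equation}\label{eq:half}
N_+\ge N/2-1,\qquad N_-\ge N/2-1 .
\end{equation}
Subtracting a constant from $\phi$, we assume that $t=0$.

\emph{Step 2: exchanging two edges.} Let $\Gamma'$ be an independent copy of $\Gamma$. Consider an upper turn of $\Gamma$ at row $i$ and a lower turn of $\Gamma'$ at row $i'$. Their segments contain points $U_i+v$ and $U_{i'}+v'$ of the ball. Since $4\ip xy\le\|x+y\|^2$, we have $\ip{U_i-U_{i'}}{v-v'}\le\lambda$. This expression is affine in $(v,v')$. Hence some column $j$ of the first turn and some column $j'$ of the second satisfy $\ip{U_i-U_{i'}}{V_j-V_{j'}}\le\lambda$. By \eqref{eq:cross},
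\begin{equation}\label{eq:swap}
\pi_{ij}\,\pi_{i'j'}\le e^2\,\pi_{ij'}\,\pi_{i'j}.
\end{equation}

Define the \emph{range} of an upper or lower turn as the open interval between the smallest and largest values of $|\phi|$ on it. Suppose that the two turns have disjoint ranges. The numbers $x=\phi(i)$, $y=\phi(j)$, $x'=-\phi(i')$ and $y'=-\phi(j')$ are positive. Either $\max\{x,y\}\le\min\{x',y'\}$ or $\max\{x',y'\}\le\min\{x,y\}$. In the first case $|x-y|\,|x'-y'|\le\min\{x',y'\}\max\{x',y'\}=x'y'$, and in the second case $|x-y|\,|x'-y'|\le xy$. In both cases,
\[
|x-y|\,|x'-y'|\le(x+y')(x'+y).
\]
Multiplying by \eqref{eq:swap} and using \eqref{eq:ohm}, we obtain
\begin{equation}\label{eq:swapflow}
|I_{ij}|\,|I_{i'j'}|\le e^2\,|I_{ij'}|\,|I_{i'j}| .
\end{equation}

\emph{Step 3: counting pairs.} By independence, the expected number of pairs formed by an upper turn of $\Gamma$ and a lower turn of $\Gamma'$ is $N_+N_-$.

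Consider first the pairs whose ranges intersect. The ranges of the upper turns of $\Gamma$ are pairwise disjoint, and so are those of the lower turns of $\Gamma'$. Charge each intersecting pair to its member with the larger left endpoint, choosing either one in case of equality. No interval is charged twice, because only one interval of the other family can contain the points just to the right of its left endpoint. The expected number of these pairs is thus at most $N_++N_-$.

A pair with disjoint ranges yields edges $ij\in\Gamma$ and $i'j'\in\Gamma'$ that satisfy \eqref{eq:swapflow}, with $\phi(i),\phi(j)>0>\phi(i'),\phi(j')$. Given the two paths, these edges determine the two turns. Any fixed pair of edges occurs with probability $|I_{ij}|\,|I_{i'j'}|$. Summing over the pairs of edges that satisfy \eqref{eq:swapflow}, the expected number of pairs with disjoint ranges is at most
\[
e^2\Bigl(\sum_{\phi(i)>0>\phi(j')}|I_{ij'}|\Bigr)\Bigl(\sum_{\phi(j)>0>\phi(i')}|I_{i'j}|\Bigr)\le\frac{e^2}4 .
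\]
Indeed, the two sums add up to the expected number of edges of $\Gamma$ that cross the level $0$, which is at most $1$.

We conclude that $N_+N_-\le N_++N_-+e^2/4$, that is, $(N_+-1)(N_--1)\le1+e^2/4$. With \eqref{eq:half}, this gives $N\le4+\sqrt{4+e^2}<15/2$.
\end{proof}

\begin{lemma}\label{lem:length}
Let $\ell_V=\sum_{k=1}^{K-1}\|V_{j_{k+1}}-V_{j_k}\|$ and $\ell_U=\sum_{k=1}^K\|U_{i_k}-U_{i_{k-1}}\|$. Then
\[
\E\,\ell_V\le30M\rho^{d-1},\qquad\E\,\ell_U\le30M\rho^{d-1},\qquad\E K\le\tfrac{15}2\rho^d .
\]
\end{lemma}

\begin{proof}
Let $r=\sqrt\lambda$ and let $\omega_d$ be the volume of the unit ball of $\R^d$, with $\omega_0=1$. Note that $\omega_d\le2\omega_{d-1}$. The $r$-neighborhood of a segment of length $\ell\le2M$ has volume
\[
\omega_{d-1}r^{d-1}\ell+\omega_dr^d\ \ge\ \omega_dr^{d-1}\,\ell\,\frac{M+r}{2M}.
\]
For the segments of $\Gamma$, these neighborhoods lie in the centered ball of radius $2M+r=\rho r$. Integrate Lemma~\ref{lem:local} over the position of the center. For each type of turn, the expected sum of the volumes of the neighborhoods is at most $\frac{15}2\omega_d(2M+r)^d$. The expected total length of the segments is therefore at most
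\[
\frac{15}2\cdot2M\cdot\frac{2M+r}{M+r}\,\rho^{d-1}\le30M\rho^{d-1}.
\]
There are $K$ column turns, each with a neighborhood of volume at least $\omega_dr^d$. This gives the last bound.
\end{proof}

We also need an identity. Suppose that $F_{ij}=(A_i-B_j)^TD_{ij}$ for some vectors $D_{ij}$. For any alternating sequence $(i_0,j_1,\dots,j_K,i_K)$ of rows and columns, regrouping the terms gives
\begin{equation}\label{eq:tele}
\begin{aligned}
\sum_{k=1}^K\bigl(F_{i_{k-1}j_k}-F_{i_kj_k}\bigr)
={}&A_{i_0}^TD_{i_0j_1}-A_{i_K}^TD_{i_Kj_K}+\sum_{k=1}^{K-1}A_{i_k}^T\bigl(D_{i_kj_{k+1}}-D_{i_kj_k}\bigr)\\
&+\sum_{k=1}^KB_{j_k}^T\bigl(D_{i_kj_k}-D_{i_{k-1}j_k}\bigr).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
The path $\Gamma$ can traverse the edge $ij$ from $i$ to $j$ only if $I_{ij}>0$, and from $j$ to $i$ only if $I_{ij}<0$. So the derivative $\sum_{i,j}I_{ij}F_{ij}$ of $G$ in the direction $e_s-e_{s'}$ is the expectation of \eqref{eq:tele}, with $D_{ij}=2(U_i-V_j)$. By Lemma~\ref{lem:length}, its norm is at most
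\[
8ML_1+2L_1\E\,\ell_V+2L_2\E\,\ell_U\le68M(L_1+L_2)\rho^{d-1}.
\]
Likewise, $\|I\|_1=2\,\E K\le15\rho^d$.

The vector $\tilde a-a$ is a nonnegative combination of vectors $e_s-e_{s'}$, with coefficients summing to $\frac12\|a-\tilde a\|_1$. For positive $a$ and $\tilde a$, both claims follow by integrating the derivative along the segment between them. The general case follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) follows from (a), because the loss is symmetric in the two samples and $S$ is nonincreasing. For (a), suppose that $\tilde\X$ is obtained from $\X$ by replacing $x_1$ with $\tilde x_1$. We prove a bound for each of the three terms of $S(n)$.

First, $\|F_{ij}\|\le4M(L_1+L_2)$, so $\Delta_2\Phi_\theta\le8M(L_1+L_2)$.

Second, let $\pi$ and $\tilde\pi$ be the two $n\times m$ plans. They have the same marginals, so the terms $\alpha_i$ and $\beta_j$ of \eqref{eq:gibbs} cancel in the sum below. Pinsker's inequality, applied in both directions, gives
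\[
\|\pi-\tilde\pi\|_1^2\le\sum_{i,j}(\pi_{ij}-\tilde\pi_{ij})\log\frac{\pi_{ij}}{\tilde\pi_{ij}}
=\frac2\lambda\sum_j(\pi_{1j}-\tilde\pi_{1j})\ip{U_1-\tilde U_1}{V_j}\le\frac{8M^2}{\lambda n}=\frac{2(\rho-1)^2}{n}.
\]
Only the first row of $(F_{ij})$ differs between the two datasets, and this row has mass $1/n$. Hence
\[
\|\Phi_\theta(\X)-\Phi_\theta(\tilde\X)\|\le4M(L_1+L_2)\Bigl(\|\pi-\tilde\pi\|_1+\frac2n\Bigr)\le8M(L_1+L_2)\frac\rho{\sqrt n}.
\]

Third, view both samples as weight vectors on the $n+1$ records $\tilde x_1,x_1,\dots,x_n$. These vectors are at distance $2/n$ in $\|\cdot\|_1$. Proposition~\ref{prop:weights} gives the bound $68M(L_1+L_2)\rho^{d-1}/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We place both samples along a long lattice path in a hyperplane. Distant parts of the path are kept far enough apart that the displaced mass has to follow the path. The remaining coordinate then records each step.

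\begin{lemma}\label{lem:path}
For each $k\ge1$ there are $c_k,C_k>0$ with the following property. For all $N\ge2$ and $\gamma\in(0,1]$, there are distinct points $p_1,\dots,p_N\in\mathbb Z^k$ such that
\begin{enumerate}
\item[(1)] $\|p_i-p_j\|=1$ if and only if $|i-j|=1$;
\item[(2)] $\|p_i-p_j\|^2\ge c_k\bigl(|i-j|^{1/k}+\gamma|i-j|\bigr)$;
\item[(3)] $\|p_i\|\le C_k\bigl(N^{1/k}+\Lambda'\sqrt{\gamma N}\bigr)$, where $\Lambda'=\log(eN)$ if $k=2$ and $\Lambda'=1$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be the least integer with $2^{kJ}\ge N$. The Hilbert order \cite{butz} enumerates $\{0,\dots,2^J-1\}^k$ with two properties. Consecutive points are at distance $1$. For each $l\le J$, every dyadic subcube with $2^l$ points per side (a \emph{level-$l$ cube}) is an interval of the enumeration. For $k=1$ this is the usual order. Set
\[
w_l=2\bigl\lceil2^{l/2}+\sqrt\gamma\,2^{kl/2}\bigr\rceil\le6\cdot2^{kl/2}.
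\]
Stretch each axis, fixing $0$, so that the distance between $x-1$ and $x$ becomes $w_l$, where $2^l$ is the largest power of two dividing $x$. Joining consecutive points gives a simple polygonal line made of edges of the stretched grid. Let $p_1,\dots,p_N$ be its first $N$ integer points. The distance from $p_i$ to $p_j$ along the line is $|i-j|$.

\emph{Property (1).} All grid vertices have even coordinates. If two integer points of the line are at distance $1$, one of them has an odd coordinate in the direction in which they differ. It is then interior to an edge in that direction, and this edge contains the other point. The two points are therefore consecutive. The converse is clear.

\emph{Property (3).} The stretched cube has side
\[
\sum_{l<J}2^{J-1-l}w_l\le2^J\sum_{l<J}\bigl(2\cdot2^{-l/2}+\sqrt\gamma\,2^{(k/2-1)l}\bigr).
\]
This is $O(2^J)$ for $k=1$, $O(2^J(1+J\sqrt\gamma))$ for $k=2$, and $O(2^J+\sqrt\gamma\,2^{kJ/2})$ for $k\ge3$. Since $2^J\le2N^{1/k}$, property (3) follows.

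\emph{Property (2).} Fix $0\le l\le J$. Call the convex hull of a stretched level-$l$ cube a \emph{box}, and call an edge of the line joining two boxes a \emph{link}. Each axis is divided into closed \emph{bands}, the projections of the boxes, separated by open \emph{gaps} of width at least $w_l$. Because cubes are intervals of the enumeration, the line meets each box in a single arc, and two boxes are joined by at most one link. For $l'<l$, fewer than $2^{k(l-l')}$ edges in a box join different level-$l'$ cubes. The arc in a box thus has length at most
\[
\sum_{l'<l}2^{k(l-l')}w_{l'}\le21\cdot2^{kl}.
\]

We claim that two points $p,p'$ of the line with $\|p-p'\|<w_l$ are within $33\cdot2^{kl}$ of each other along the line. This is clear if they lie on the same link, so suppose that they do not. On each axis, the interval between their coordinates meets at most one band. We can therefore choose a band such that both coordinates lie in it or in the adjacent gaps. Let $Q$ be the product of the chosen bands. A point of the line has at most one coordinate in a gap. So each of $p,p'$ either lies in $Q$ or is interior to a link with an endpoint in $Q$.

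Suppose that $p$ is interior to such a link. The corresponding coordinate of $p'$ is not in the same gap, since otherwise two links would join $Q$ to the same box. The boundary of the chosen band then lies between the two coordinates, so $p$ is within $w_l$ of $Q$ along its link. The same holds for $p'$. Their distance along the line is at most $21\cdot2^{kl}+2w_l\le33\cdot2^{kl}$, as claimed.

Now let $r=|i-j|\ge1$. If $r>33$, let $l$ be the largest integer with $33\cdot2^{kl}<r$; then $0\le l<J$. By the claim, $\|p_i-p_j\|^2\ge w_l^2\ge2^l+\gamma2^{kl}$, and $2^{kl}\ge r/(33\cdot2^k)$. If $r\le33$, we use $\|p_i-p_j\|\ge1$. In both cases (2) holds with $c_k=1/(66\cdot2^k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In all the examples, $\Theta$ is an interval around $0$, small enough for (i) to hold.

\emph{Step 0: a bound of order $1/n$.} Let $\mathcal X=\{-1,1\}$ and
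\begin{equation}\label{eq:trivial}
g_\theta(x)=(Mx/2+\theta L_1)\,e_1,\qquad h_\theta(z)=-\theta L_2\,e_1 .
\end{equation}
Then $\Phi_0(\X)=M(L_1+L_2)\frac1n\sum_ix_i$, so $\Delta_2\Phi_0=2M(L_1+L_2)/n$. This settles $d=1$. From now on, $k=d-1\ge1$.

\emph{Step 1: the data.} Fix $T\ge2$, depending only on $k$, such that
\begin{equation}\label{eq:T}
\sum_{r\ge1}4r^2\exp\bigl(-Tc_kr^{1/k}/2\bigr)\le\frac14 .
\end{equation}
The term $r=1$ shows that $Tc_k\ge2$. Let $H=\min\{n,\rho\sqrt n/\Lambda,\rho^k\}$ and $N=\lfloor c_0H\rfloor$, where $c_0\le\min\{e^{-T}/2,2^{-k}\}$ is a positive constant chosen below. We must show that $\Delta_2\Phi_0\ge\kappa_dM(L_1+L_2)H/n$. If $N\le1$, then $H<2/c_0$ and Step 0 suffices. So assume $N\ge2$, and set
\[
q=\lfloor n/N\rfloor\ge\frac n{2N}\ge e^T,\qquad\gamma=e^T/q\le1 .
\]
Take the points of Lemma~\ref{lem:path} and let $y_i=\sqrt{T\lambda}\,p_i\in\R^k$. Since $\rho^k\ge2/c_0$, we have $\rho\ge2$, and hence $\rho\le4M/\sqrt\lambda$. Property (3) and $\gamma\le2e^TN/n$ give
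\[
\|y_i\|\le\sqrt{T\lambda}\,C_k\bigl(c_0^{1/k}+c_0\sqrt{2e^T}\bigr)\rho\le M/2,
\]
once $c_0$ is small enough in terms of $k$.

Let $\mathcal X=\mathcal Z=\{1,\dots,N\}$. Choose $q_i\in\{q,q+1\}$ with sum $n$. Let both $\X$ and $\Z$ contain $q_i$ copies of each $i$. Obtain $\tilde\X$ by replacing one copy of $N$ with a copy of $1$. For signs $\zeta_i,\xi_j\in\{-1,1\}$ chosen in Step 4, define
\[
\begin{array}{lll}
g_\theta(i)=(y_i,\ \theta L_1\zeta_i),&h_\theta(j)=(y_j,\ M\xi_j/2)&\text{if }L_1\ge L_2,\\[2pt]
g_\theta(i)=(y_i,\ M\zeta_i/2),&h_\theta(j)=(y_j,\ \theta L_2\xi_j)&\text{if }L_1<L_2 .
\end{array}
\]
At $\theta=0$, in both cases, $\ip{g_0(i)}{h_0(j)}=\ip{y_i}{y_j}$ and $F_{ij}=-ML\zeta_i\xi_j$, where $L=\max\{L_1,L_2\}$.

Multiply the plans for $\X$ and $\tilde\X$ by $n$, and sum their entries over copies of the same record. This gives $N\times N$ matrices $R$ and $\tilde R$, which do not depend on the signs. By \eqref{eq:gibbs}, each is the unique rescaling of the rows and columns of
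\[
\mathcal K_{ij}=\exp\bigl(-T\|p_i-p_j\|^2\bigr)
\]
with the required marginals. Both marginals of $R$ equal $(q_i)$, so $R$ is symmetric. Since $\mathcal K_{ii}=1$, we can write $\tilde R_{ij}=s_is_j\mathcal K_{ij}e^{\phi_i-\phi_j}$, with $s_i>0$ and $s_i^2=\tilde R_{ii}\le q_i\le2q$. Set
\[
I_{ij}=\tilde R_{ij}-\tilde R_{ji}=2s_is_j\mathcal K_{ij}\sinh(\phi_i-\phi_j).
\]
The marginals of $\tilde R$ give $\sum_jI_{ij}=\mathbf 1_{i=1}-\mathbf 1_{i=N}$. Lemma~\ref{lem:flow} applies to the flow $(I_{ij})_+$. Hence $\sum_i(I_{ij})_+\le1$ for every $j$, and $|I_{ij}|\le1$ for all $i,j$.

\emph{Step 2: the potential varies slowly.} By (2) and \eqref{eq:T}, $\sum_{i\ne j}\mathcal K_{ij}\le1/8$ for each $j$. Also $\min\{\tilde R_{ij},\tilde R_{ji}\}\le s_is_j\mathcal K_{ij}\le2q\mathcal K_{ij}$, so $\tilde R_{ij}\le2q\mathcal K_{ij}+(I_{ij})_+$. Summing column $j$, we find
\[
q\le q_j\le s_j^2+q/4+1 .
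\]
As $q\ge4$, this gives $s_j^2\ge q/2$. By (1), $\mathcal K_{i,i+1}=e^{-T}$, and so
\[
|\phi_i-\phi_{i+1}|\le|\sinh(\phi_i-\phi_{i+1})|\le\frac{e^T}{q}\,|I_{i,i+1}|\le\gamma .
\]

\emph{Step 3: the flow follows the path.} Let $r=|i-j|\ge2$. By (1), $\|p_i-p_j\|^2\ge2$. Using (2) and $Tc_k\ge2$, we get
\[
e^T\mathcal K_{ij}\le\exp\bigl(-T\|p_i-p_j\|^2/2\bigr)\le\exp\bigl(-Tc_kr^{1/k}/2-\gamma r\bigr).
\]
By Step 2, $|\phi_i-\phi_j|\le\gamma r$. Since $\sinh x\le xe^x$ for $x\ge0$ and $q\gamma=e^T$,
\[
|I_{ij}|\le4q\mathcal K_{ij}\,\gamma r\,e^{\gamma r}\le4r\exp\bigl(-Tc_kr^{1/k}/2\bigr).
\]
For each $l<N$ we have $\sum_{i\le l<j}I_{ij}=1$, and at most $r$ terms of this sum have $j-i=r$. By \eqref{eq:T}, $I_{l,l+1}\ge3/4$.

\emph{Step 4: choosing the signs.} Let $E=\tilde R-R$. Since $R$ is symmetric, $E_{l,l+1}-E_{l+1,l}=I_{l,l+1}\ge3/4$. For independent uniform signs $\xi_j$,
\[
\E\sum_i\Bigl|\sum_jE_{ij}\xi_j\Bigr|\ge\sum_i\max_j|E_{ij}|\ge\frac12\sum_{l<N}\bigl(|E_{l,l+1}|+|E_{l+1,l}|\bigr)\ge\frac{3N}{16}.
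\]
There are therefore signs with $\sum_{i,j}E_{ij}\zeta_i\xi_j\ge3N/16$. For these signs, using $N\ge c_0H/2$ and $L\ge(L_1+L_2)/2$,
\[
|\Phi_0(\tilde\X)-\Phi_0(\X)|\ge\frac{3MLN}{16n}\ge\frac{3c_0}{64}\,M(L_1+L_2)\frac Hn.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:line}}

\begin{proof}
By symmetry between the samples, it suffices to consider $\Phi_\theta$. Let $\tilde x_1$ replace $x_1$, and sort the $n+1$ records $\tilde x_1,x_1,\dots,x_n$ with the tie-breaking rule of Section~\ref{sec:grad}. Exchanging the two datasets if necessary, assume that $\tilde x_1$ precedes $x_1$. Let $i_0,\dots,i_K$, with $1\le K\le n$, be the consecutive rows from $\tilde x_1$ to $x_1$.

For $t\in[0,1]$, give weight $t/n$ to $i_0$, weight $(1-t)/n$ to $i_K$, and weight $1/n$ to every other row. The expression \eqref{eq:Gp} is then a continuous, piecewise affine function $\mathcal G(t)$, with $\mathcal G(0)=\Phi_\theta(\X)$ and $\mathcal G(1)=\Phi_\theta(\tilde\X)$. For $1\le k\le K$, the boundary between the intervals of $i_{k-1}$ and $i_k$ moves to the right at speed $1/n$. All other boundaries are fixed. For all but finitely many $t$, the $k$-th moving boundary is interior to the interval of a column $j_k$, and it transfers mass from the entry $(i_k,j_k)$ to the entry $(i_{k-1},j_k)$. So $n\mathcal G'(t)$ equals \eqref{eq:tele} with $D_{ij}=c'(U_i-V_j)$. Both sequences $(U_{i_k})$ and $(V_{j_k})$ are nondecreasing. It remains to bound $\|\mathcal G'(t)\|$.

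\emph{Upper bound in (a).} Write $u=U_{i_0}$, $u'=U_{i_K}$, $v=V_{j_1}$ and $v'=V_{j_K}$, and let $\ell=u'-u\in[0,2M]$. By \eqref{eq:tele} and monotonicity,
\[
n\|\mathcal G'(t)\|\le2L_1\bigl(|u-v|+|u'-v'|+v'-v\bigr)+2L_2\ell .
\]
These terms cannot all be large at once, because
\[
|u-v|+|u'-v'|+(v'-v)+\ell=2\max\{u',v'\}-2\min\{u,v\}\le4M .
\]
Thus $n\|\mathcal G'(t)\|\le2L_1(4M-\ell)+2L_2\ell$. This is affine in $\ell$, and its maximum on $[0,2M]$ is $\max\{8ML_1,4M(L_1+L_2)\}=4M(L_1+L)$.

\emph{Sharpness in (a).} Let $0<M'<M$ and $\mathcal X=\{-1,1\}^2$. For $\theta$ near $0$, set $g_\theta(x,y)=M'x+\theta L_1y$ and $h_\theta\equiv-M'-\theta L_2$. A record $(x,y)$ contributes $2M'(x+1)(L_1y+L_2)/n$ to $\Phi_0$. Replacing $(1,1)$ with $(1,-1)$ changes $\Phi_0$ by $8M'L_1/n$. Replacing it with $(-1,1)$ changes $\Phi_0$ by $4M'(L_1+L_2)/n$. Now let $M'\uparrow M$.

\emph{Upper bound in (b).} The first two terms of \eqref{eq:tele} have total norm at most $2p(2M)^{p-1}L_1$. Each of the two sums involves at most $n$ increments of $c'$, over intervals whose lengths add up to at most $2M$.

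If $p\ge2$, then $c'$ is $p(p-1)(2M)^{p-2}$-Lipschitz on $[-2M,2M]$. The absolute increments in each sum total at most $p(p-1)(2M)^{p-1}$, so
\[
n\|\mathcal G'(t)\|\le p(p+1)(2M)^{p-1}(L_1+L_2).
\]
If $1<p<2$, then $|c'(x)-c'(y)|\le2p|x-y|^{p-1}$. By concavity, the absolute increments in each sum total at most $2p\,n^{2-p}(2M)^{p-1}$, so
\[
n\|\mathcal G'(t)\|\le4p(2M)^{p-1}(L_1+L_2)\,n^{2-p}.
\]
Both estimates imply the stated bound.

\emph{Sharpness in (b).} For $p\ge2$, example \eqref{eq:trivial} has sensitivity $2p(M/2)^{p-1}(L_1+L_2)/n$. For $1<p<2$, we use the interlaced grids that \cite{source} introduced for the loss $W_p$. Let $\tau=M/(2n)$, and set $x_i=i\tau$, $\tilde x_i=(i-1)\tau$ and $z_i=(i-\frac12)\tau$ for $1\le i\le n$. Then $\X\sim_1\tilde\X$. Take $g_\theta(x)=x+\theta L_1$ and $h_\theta(z)=z-\theta L_2$ on $[0,M/2]$, with $\theta$ near $0$. We obtain
\[
\Phi_0(\X)=-\Phi_0(\tilde\X)=p(L_1+L_2)\Bigl(\frac M{4n}\Bigr)^{p-1},
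\]
which has the required order.
\end{proof}

\end{document}
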